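# Training Dynamics of the Dirichlet Likelihood: Fluctuation Theorem, Evidence Growth Law, and Asymptotic Calibration of Well-Specified Evidential Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Evidential Deep Learning (EDL) expresses epistemic uncertainty through the total evidence of a Dirichlet distribution. At the optimum of the usual objectives, this evidence is unidentified, infinite, or capped by the regularization weight. We show that the training dynamics can give it a statistical meaning. We study a linear head with squared activation on fixed unit-norm features, trained by one pass of projected stochastic gradient descent (SGD) on the logarithmic or digamma loss without a KL penalty. The model is assumed to be well specified, with positive class probabilities. It must also satisfy a barrier condition, which holds for finite input spaces and for identifiable heads. **Main contributions:** (1) at step size $1/2$, from every feasible initialization, the Dirichlet credible intervals have asymptotically exact frequentist coverage at every input, for any number of classes; (2) after $N$ examples the evidence grows like $\sqrt N$, with a profile over the inputs that solves an explicit convex problem involving the input distribution; (3) one rescaling of the weights raises the evidence to any order between $\sqrt N$ and $o(N/\ln N)$ and preserves coverage; (4) near regular solutions of large norm, calibration also holds for certain networks with a trained hidden layer, and it fails for every power activation other than the square.

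**Keywords:** Evidential deep learning; Uncertainty quantification; Dirichlet distribution; Stochastic gradient descent; Frequentist coverage; Implicit bias

## 1 Introduction

An evidential classifier (Sensoy et al. 2018) maps an input $x$ to a Dirichlet distribution $\mathrm{Dir}(\alpha(x))$ over the class probabilities. The mean $p=\alpha/S$ is the prediction. The **total evidence** $S=\sum_k\alpha_k$ is meant to say how far that prediction is from the true class probabilities $\eta(x)$. The two data terms considered here are

$$\ell_0(\alpha,y)=\ln S-\ln\alpha_y,\qquad \ell_1(\alpha,y)=\psi(S)-\psi(\alpha_y),\tag{1}$$

where $\psi$ is the digamma function. A penalty $\lambda\,\mathrm{KL}(\mathrm{Dir}(\alpha)\,\|\,\mathrm{Dir}(\mathbf 1))$ is often added.

**Research Gap.** Ozerov et al. (2026) studied the penalized problem for a fixed $\eta$ and identified an *Evidence Ceiling*, equal to $K+1/\lambda$ for the digamma loss with $K$ classes. They left open the behavior of SGD and the design of a method whose evidence keeps accumulating. Removing the penalty does not settle the matter: $\ell_0$ then leaves $S$ unidentified, and $\ell_1$ favors point masses (Juergens et al. 2024). Bengs et al. (2022) and Shen et al. (2024) also conclude that minimizing such losses does not yield faithful epistemic uncertainty. Charpentier et al. (2020) and Carlotti et al. (2026) obtain growing evidence by multiplying the sample size by a density estimate. The latter prove that the resulting Dirichlet distribution concentrates, a statement that does not address its coverage.

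The negative results describe *minimizers*. We study the *iterate* that training returns. Its evidence acts as an inverse learning rate, and so it controls the size of the iterate's own fluctuations. With a squared activation, those fluctuations have exactly the Dirichlet covariance in the limit.

Several ingredients are known. The Gaussian equilibrium of SGD with small steps is classical (Pflug 1986; Mandt et al. 2017), and Theorem 3 is a version of it. Arora et al. (2019) showed how scale invariance turns the weight norm into a learning rate. Blanc et al. (2020) and Li et al. (2022) showed that label noise drives SGD along a manifold of minimizers toward a smaller Hessian trace; the theorem of Li et al. lets the step size tend to zero over a finite rescaled horizon. Normalized squares are known as the spherical softmax (de Brébisson and Vincent 2016). What we add is the identification of the fluctuations with the reported Dirichlet distribution, and a convergence theorem at a fixed step size, over an infinite horizon, from every feasible start.

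**Main Contributions.** Items 1, 2 and 4 concern the squared linear head of Section 2.1, under its assumptions (A1) and (A2).

1. **Asymptotic Calibration** (Section 2.4): the output of unpenalized projected SGD is calibrated at every input if and only if the step size is $1/2$. The input space may be continuous and the head may be overparameterized.
2. **Evidence Growth Law** (Sections 2.3 and 4): the rescaled weights converge to the exact fit that minimizes the squared norm plus a multiple of the expected vacuity $K/S$.
3. **Hidden Layers and Activations** (Section 3): near regular solutions of large norm, calibration holds for quadratic and squared-ReLU hidden layers. For a linear head it singles out the square among power activations.
4. **Near-Linear Evidence** (Section 5): calibrated evidence of order $N/\ln^2N$ is attainable, with prediction error within a factor $\ln N$ of the parametric rate.

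**Significance for the Machine Learning Community.** To our knowledge, this is the first guarantee of asymptotically exact coverage for the Dirichlet output of an evidential classifier with covariates trained on the losses (1). The method uses one label per example and no ensemble, Hessian, or density estimator. In its basic form it does not even use the sample size.

## 2 Mathematical Model and Main Theorem

### 2.1 Problem Formulation

Let $K\ge2$. Let $\mathcal X$ be a compact metric space and $\pi$ a probability measure on it with full support. The class probabilities $\eta_k(x)$ are continuous and positive. The examples $(X_t,Y_t)$ are independent, with $X_t\sim\pi$ and $Y_t\sim\eta(X_t)$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\Rightarrow$ for convergence in distribution, and

$$u(x)=\big(\sqrt{\eta_k(x)}\big)_k,\qquad \Sigma(\eta)=\operatorname{diag}\eta-\eta\eta^T .$$

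Fix a continuous feature map $\phi:\mathcal X\to\mathbb R^d$ with $|\phi(x)|=1$. The **squared linear head** with weights $W\in\mathbb R^{K\times d}$ is

$$f(x;W)=W\phi(x),\qquad \alpha_k=f_k^2,\qquad S=|f|^2,\qquad p=\alpha/S.\tag{2}$$

The usual constraint $\alpha_k\ge1$ is imposed through the closed convex set $\mathcal C=\{W: f_k(x;W)\ge1\text{ for all }k,x\}$.

> **Algorithm 1** Projected SGD for the squared linear head
>
> **Require:** $W_0\in\mathcal C$, step size $\gamma>0$, loss index $\iota\in\{0,1\}$
>
> **for** $t=0,\dots,N-1$ **do**
> $\quad W_{t+1}=\operatorname{Proj}_{\mathcal C}\big(W_t-\gamma\nabla_W\ell_\iota(\alpha(X_t;W_t),Y_t)\big)$
>
> **return** $\alpha_N(\cdot)=\alpha(\cdot\,;W_N)$, with total evidence $S_N$ and mean $p_N$

The exact fits are described by

$$\mathcal T=\{U: U\phi(x)\in\mathbb R\,u(x)\text{ for all }x\},\qquad r_U(x)=\langle u(x),U\phi(x)\rangle,\qquad \mathcal M=\{U\in\mathcal T: r_U>0\text{ on }\mathcal X\}.$$

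The set $\mathcal T$ is a linear subspace and $\mathcal M$ is open in it. Every $U\in\mathcal M$ has $p=\eta$ and $S=r_U^2$. We make two assumptions.

- **(A1) Well-specified model.** $\mathcal M$ is not empty.
- **(A2) Barrier condition.** If $U\in\mathcal T$, $r_U\ge0$ and $\int r_U^{-2}\,d\pi<\infty$, then $U\in\mathcal M$.

*Remark 1 (Scope of the Assumptions)* Given (A1), condition (A2) holds in each of the following cases.

- The space $\mathcal X$ is finite. If the feature vectors are also linearly independent, then (A1) holds for every $\eta$.
- The head is *identifiable*, meaning that all functions $r_U$, $U\in\mathcal T$, are multiples of one function. Here $\mathcal X$ may have any dimension.
- The space $\mathcal X$ is an interval or a square, $\phi$ is Lipschitz, and $\pi$ has a density bounded below. Indeed, $r_U=|U\phi|$ is then Lipschitz, so a zero of $r_U$ makes the integral diverge.

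### 2.2 Calibration

**Definition 1** (Calibrated Dirichlet Output) A sequence of outputs is *calibrated at $x$* if $S_N(x)\to\infty$ in probability and

$$\sqrt{S_N(x)}\,\big(p_N(x)-\eta(x)\big)\Rightarrow\mathcal N\big(0,\Sigma(\eta(x))\big).\tag{3}$$

If $\tilde p\sim\mathrm{Dir}(Sp)$ with $S\to\infty$ and $p\to\eta$, then $\sqrt S(\tilde p-p)\Rightarrow\mathcal N(0,\Sigma(\eta))$ by the gamma representation of the Dirichlet distribution. So (3) says that the spread reported by one run matches the spread of the prediction over independent runs. This is the faithfulness requirement of Juergens et al. (2024), except that the reference is the learner's own prediction rather than the empirical risk minimizer.

In particular, take a nonconstant vector $v\in\mathbb R^K$. Under (3), the $\mathrm{Dir}(\alpha_N(x))$-probability of $\{v\cdot\tilde p\le v\cdot\eta(x)\}$ is asymptotically uniform on $(0,1)$. Hence equal-tailed credible intervals for $v\cdot\eta(x)$ attain their nominal coverage.

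### 2.3 The Limiting Evidence Profile

Put $\kappa=(K-1)(2\gamma^2+\iota\gamma)$.

**Proposition 1** (Limiting Profile) *Under (A1) and (A2), the function*

$$\Psi(U)=|U|^2+4\kappa\int r_U^{-2}\,d\pi\tag{4}$$

*has a unique minimizer $U_*$ on $\mathcal M$. With $r_*=r_{U_*}$,*

$$\langle U_*,U\rangle=4\kappa\int r_*^{-3}\,r_U\,d\pi\qquad\text{for all }U\in\mathcal T.\tag{5}$$

*Proof* On the closed cone $\{U\in\mathcal T:r_U\ge0\}$, the function $\Psi$ is coercive, lower semicontinuous by Fatou's lemma, and strictly convex where finite. It is finite on $\mathcal M$. It therefore has a unique minimizer on the cone, which lies in $\mathcal M$ by (A2). Equation (5) is the first-order condition. □

### 2.4 Main Theorem

**Theorem 2** (Evidence Growth and Calibration) *Assume (A1) and (A2). Run Algorithm 1 with either loss, any $\gamma>0$ and any $W_0\in\mathcal C$.*

*(i) $N^{-1/4}W_N\to U_*$ in mean square. In particular, $\sup_x|S_N(x)/\sqrt N-r_*(x)^2|\to0$ in probability.*

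*(ii) For every $x\in\mathcal X$,*

$$\sqrt{S_N(x)}\,\big(p_N(x)-\eta(x)\big)\Rightarrow\mathcal N\big(0,\,2\gamma\,\Sigma(\eta(x))\big).$$

*Thus the output is calibrated at every input if $\gamma=1/2$, and at no input otherwise.*

The proof is completed in Section 4.3. The calibrating step size does not depend on $K$, $\phi$, $\pi$ or $\eta$.

## 3 Local Fluctuations of Scale-Invariant Classifiers

### 3.1 Fluctuation Theorem

In this section $p(x;\theta)$, $\theta\in\mathbb R^D$, is any classifier with $p(x;c\theta)=p(x;\theta)$ for $c>0$. A *solution* is a parameter with $p(\cdot\,;\theta)=\eta$. Put $g_t(\theta)=\nabla_\theta\ln p_{Y_t}(X_t;\theta)$.

**Definition 2** (Regular Solution) A solution $U$ is *regular* if two conditions hold near $U$. First, $p$ and its first two derivatives in $\theta$ exist and are jointly continuous in $(x,\theta)$. Second, the solutions form a $C^2$ manifold whose tangent space at $U$ is the kernel of the Fisher matrix $H=\mathbb E[g_t(U)g_t(U)^T]$.

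Let $\Pi$ be the orthogonal projector onto the range of $H$, and let $J_x=D_\theta p(x;U)$.

**Theorem 3** (Fluctuation Theorem) *Let $U$ be regular and $\gamma>0$. Consider a sequence of runs with $\rho\to\infty$, deterministic starts satisfying $\theta_0/\rho\to U$, and lengths $n$ satisfying $\rho^2\ln\rho\ll n\ll\rho^3$. Suppose that, whenever $\theta_t/\rho$ is in a fixed neighborhood of $U$,*

$$\theta_{t+1}=\theta_t+\gamma g_t(\theta_t)+b_t,$$

*where $b_t$ is determined by the examples up to index $t$ and $|b_t|=o(\rho^{-2})$ uniformly. Then $\theta_n/\rho\to U$ in probability, and for every $x$,*

$$\rho\big(p(x;\theta_n)-\eta(x)\big)\Rightarrow\mathcal N\big(0,\tfrac\gamma2J_xJ_x^T\big).\tag{6}$$

*If the solution set coincides near $U$ with a linear subspace, then also $\Pi\theta_n\Rightarrow\mathcal N(0,\frac\gamma2\Pi)$.*

*Proof* **Step 1. Rescaling.** Put $\vartheta_t=\theta_t/\rho$ and $\epsilon=\gamma/\rho^2$. By scale invariance,

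$$\vartheta_{t+1}=\vartheta_t+\epsilon g_t(\vartheta_t)+o(\epsilon^{3/2}).$$

Write the solution manifold near $U$ as a graph $\Pi\vartheta=\Gamma((I-\Pi)\vartheta)$, and set $V(\vartheta)=\Pi\vartheta-\Gamma((I-\Pi)\vartheta)$. Then $V$ is $C^2$, $DV(U)=\Pi$, and $\vartheta-V(\vartheta)$ is a solution. The mean score $\bar g=\mathbb Eg_t$ vanishes at solutions, and $D\bar g(U)=-H$ by the information identity. The mean value theorem gives, as $\vartheta\to U$,

$$\bar g(\vartheta)=-HV(\vartheta)+o(|V(\vartheta)|),\qquad p(x;\vartheta)-\eta(x)=J_xV(\vartheta)+o(|V(\vartheta)|).\tag{7}$$

For $V_t=V(\vartheta_t)$, Taylor's formula gives

$$V_{t+1}=V_t+\epsilon\,DV(\vartheta_t)\,g_t(\vartheta_t)+o(\epsilon^{3/2}).\tag{8}$$

**Step 2. Confinement.** By (7), there is a ball around $U$ on which $\langle V,DV\bar g\rangle\le-c|V|^2$ and $|\bar g|\le C|V|$. Let $\tau$ be the exit time from this ball. On $\{\tau>t\}$, equation (8) bounds the conditional mean of $|V_{t+1}|^2$ by $(1-c\epsilon)|V_t|^2+C\epsilon^2$. Hence

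$$\mathbb E\big[|V_t|^2;\tau>t\big]\le e^{-c\epsilon t}|V_0|^2+C\epsilon.\tag{9}$$

Sum the drift using (9), and apply Doob's inequality to the martingale part. This gives

$$\mathbb E\max_{t\le n}|\vartheta_{t\wedge\tau}-\vartheta_0|\le C\big(|V_0|+n\epsilon^{3/2}+\epsilon\sqrt n\big)\to0.$$

So there are radii tending to zero such that the exit time $\tau'$ from the corresponding ball around $U$ exceeds $n$ with probability tending to one. In particular, $\vartheta_n\to U$ in probability.

**Step 3. Linearization.** The vector $g_t(U)$ lies in the range of $H$ almost surely. For $t<\tau'$, equations (7) and (8) therefore give

$$V_{t+1}=(I-\epsilon H)V_t+\epsilon g_t(U)+\epsilon R_t+\epsilon R_t'.$$

Here $R_t$ is a martingale difference of uniform size $o(1)$, and $|R'_t|\le o(1)(|V_t|+\sqrt\epsilon)$. Set both remainders to zero for $t\ge\tau'$.

All terms lie in the range of $H$, where $(I-\epsilon H)^j$ has norm at most $e^{-c\epsilon j}$. Unroll the recursion. Since $\epsilon n\gg\ln(1/\epsilon)$, the initial term is $o(\sqrt\epsilon)$. The terms $R_t$ contribute $o(\sqrt\epsilon)$ in $L^2$ by orthogonality, and the terms $R'_t$ contribute $o(\sqrt\epsilon)$ in $L^1$ by (9). Thus

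$$\epsilon^{-1/2}V_n=\sqrt\epsilon\sum_{t<n}(I-\epsilon H)^{n-1-t}g_t(U)+o_P(1).$$

The summands are independent, centered, and of size $O(\sqrt\epsilon)$. Their total covariance is $\epsilon\sum_{j<n}(I-\epsilon H)^{2j}H\to\frac12\Pi$. Lindeberg's theorem gives $\rho V_n\Rightarrow\mathcal N(0,\frac\gamma2\Pi)$.

The matrix $J_x$ vanishes on the tangent space, so $J_x\Pi=J_x$, and (6) follows from (7). In the linear case $\Gamma=0$, so $\rho V_n=\Pi\theta_n$. □

### 3.2 Balanced Networks and the Role of the Activation

Call an evidential network **balanced** if $\alpha(x;c\theta)=c^2\alpha(x;\theta)$ for $c>0$ and

$$D_\theta\alpha\,(D_\theta\alpha)^T=4\operatorname{diag}\alpha.\tag{10}$$

The head (2) is balanced. So is the network $\alpha_k=\sum_j\sigma(w_{kj}\cdot\phi(x))^2$ with a trained hidden layer of any width, where $\sigma$ is the identity or the ReLU. In each case, different classes use different weights and $|\nabla_\theta\alpha_k|^2=4\alpha_k|\phi|^2$.

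**Corollary 4** (Local Calibration of Balanced Networks) *Let $U$ be a regular solution of a balanced network. Suppose that, near $U$, $\alpha$ is positive and is jointly continuous together with its derivative in $\theta$. With $\rho$, $\theta_0$ and $n$ as in Theorem 3, run SGD on $\ell_\iota+\lambda\,\mathrm{KL}(\mathrm{Dir}(\alpha)\,\|\,\mathrm{Dir}(\mathbf 1))$, where $0\le\lambda=o(1/\rho)$. Then for every $x$,*

$$\sqrt{S(x;\theta_n)}\,\big(p(x;\theta_n)-\eta(x)\big)\Rightarrow\mathcal N\big(0,2\gamma\Sigma(\eta(x))\big).$$

*Proof* Near $\rho U$ we have $\alpha_k\asymp\rho^2$ and $|D_\theta\alpha|=O(\rho)$. Since $\psi'(a)=1/a+O(a^{-2})$, the gradient of $\ell_1-\ell_0$ is $O(\rho^{-3})$. The derivative of the KL term in $\alpha_k$ is

$$(\alpha_k-1)\psi'(\alpha_k)-(S-K)\psi'(S)=O(\rho^{-2}),$$

so the penalty has gradient $O(\lambda/\rho)=o(\rho^{-2})$. Hence Theorem 3 applies.

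At $U$ we have $J_x=S^{-1}(I-\eta\mathbf 1^T)D_\theta\alpha$. By (10), $J_xJ_x^T=4\Sigma(\eta(x))/S(x;U)$. Finally, $S(x;\theta_n)/\rho^2\to S(x;U)$ in probability. □

The condition on $\lambda$ allows $\lambda\asymp\rho^{-2}$, which corresponds to evidence of the order of the Evidence Ceiling.

*Remark 2 (Examples of Regular Solutions)* For the head (2), every $U\in\mathcal M$ is regular. The nearby solutions are the points of $\mathcal T$, and $\ker H=\mathcal T$ because the derivative of $p(x;\cdot)$ in a direction $Z$ vanishes exactly when $Z\phi(x)$ is parallel to $u(x)$. Thus $\Pi$ is the projector onto $\mathcal T^\perp$, whatever the point $U$.

For the quadratic network $\alpha_k=|A_k\phi|^2$, every solution whose matrices $A_k$ have rank $d$ is regular. The map $A_k\mapsto A_k^TA_k$ is then a submersion, and $\alpha$ is linear in the matrices $A_k^TA_k$. For the ReLU network on a finite $\mathcal X$, it suffices that no input lies at a kink and that $\theta\mapsto(p(x;\theta))_x$ has rank $(K-1)|\mathcal X|$.

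**Corollary 5** (Necessity of the Square among Powers) *Replace the activation in (2) by $\alpha_k=f_k^\beta$ with $\beta>0$. Let $U$ be a solution with $U\phi(x)>0$ entrywise for all $x$, and run SGD on $\ell_0$ as in Theorem 3. For every $\gamma>0$ and every input, the coverage of the equal-tailed credible intervals of Section 2.2 tends to $1$ if $\beta<2$ and to $0$ if $\beta>2$.*

*Proof* As in Remark 2, $U$ is regular. The matrix $J_xJ_x^T=\beta^2\,\Sigma(\eta)\operatorname{diag}(f_k^{-2})\,\Sigma(\eta)$ is nondegenerate on the vectors with zero sum. By (6), the error of $v\cdot p$, multiplied by $\rho$, has a nondegenerate normal limit. The intervals extend a distance of order $S^{-1/2}\asymp\rho^{-\beta/2}$ on each side of $v\cdot p$. □

## 4 Global Convergence

Theorem 3 needs a start close to a large multiple of a solution. Algorithm 1 may start where its steps are of order one, and the evidence could grow at different rates at different inputs. This section shows that the run nevertheless settles along the ray through $U_*$. We assume (A1) and (A2) throughout. The positive constants $c,C$ depend only on $\pi,\eta,\phi,\gamma,W_0$.

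### 4.1 One-Step Estimates

For $W$ with $f>0$, define the following functions of $x$:

$$r=|f|,\qquad q=f/r,\qquad m=\min_kf_k,\qquad \omega=|q-u|.$$

Put

$$h(W)=\int m^{-2}\,d\pi,\qquad \mathcal D(W)=\int\frac{\omega^2}{m}\,d\pi,\qquad P_xZ=\big(I-u(x)u(x)^T\big)Z\phi(x).$$

On $\mathcal C$ we have $0<h\le1$. Also $|P_xW|\le r\omega$, and $P_x$ vanishes on $\mathcal T$. Let $u_0=\min_{x,k}u_k(x)$ and $c_*=\min_{x,k}(U_*\phi(x))_k$. Both are positive.

The function $\nu(a)=a\psi'(a)-1$ is positive, decreasing, at most $1/a$, and asymptotic to $1/(2a)$. The negative gradient at an example $(x,y)$ is $G=G'+G''$, where

$$G'=(1+\iota\nu(S))\,\xi\phi^T,\qquad \xi=2\Big(\frac{e_y}{f_y}-\frac f{r^2}\Big),\qquad G''=\frac{2\iota(\nu(\alpha_y)-\nu(S))}{f_y}\,e_y\phi^T .$$

Fix $W\in\mathcal C$. In Lemmas 6 and 7, $\mathbb E$ averages over one new example. Let $W_+$ be the next iterate and $\Delta=W_+-W$. Define

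$$\mathcal A=\mathbb E\langle\Delta,U_*\rangle,\qquad \mathcal A_0=\gamma\,\mathbb E\langle G,U_*\rangle,\qquad \mathcal B=\mathbb E\big[2\gamma\langle G,W\rangle+\gamma^2|G|^2\big].$$

**Lemma 6** (One-Step Estimates) *There is a constant $L$ such that the following hold on $\mathcal C$.*

*(a) $|\Delta|\le L$, $\ \mathbb E|\Delta|^2\le Ch$, and $0\le\mathcal B\le Ch$.*

*(b) $0\le\mathcal A_0\le\mathcal A$ and $\mathcal D\le C\mathcal A$.*

*(c) $|\mathbb E\Delta|\le C(h+\mathcal Ah^{-1/2})$.*

*(d) $\mathbb E\langle Z,\Delta\rangle^2\ge c\int m^{-2}|P_xZ|^2\,d\pi-C\mathcal A$ whenever $|Z|=1$.*

*(e) $\mathbb E|W_+-\rho U_*|^2\le|W-\rho U_*|^2+\mathcal B-2\rho\mathcal A_0$ whenever $\rho\ge1/c_*$.*

*Proof* **Parts (a) and (e).** We have $\langle\xi,f\rangle=0$ and $|\xi|^2=4(f_y^{-2}-r^{-2})$. Hence $|G|\le C/m$, and

$$\langle G,W\rangle=2\iota(\nu(\alpha_y)-\nu(S))\in[0,2m^{-2}].$$

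Both parts follow because the projection is nonexpansive and fixes $W$ and $\rho U_*$.

**Part (b).** The mean of $\xi$ given $x$ has entries $\bar\xi_k=2(u_k^2-q_k^2)/f_k$, and it is orthogonal to $q$. Therefore

$$\langle\bar\xi,u\rangle=\langle\bar\xi,u-q\rangle=2\sum_k\frac{(u_k-q_k)^2(u_k+q_k)}{f_k}\ge\frac{c\,\omega^2}{m}.\tag{11}$$

For the inequality, consider two cases. If $\min_kq_k\ge u_0/2$, then every $f_k$ is at most $2m/u_0$. Otherwise the index attaining $m$ contributes at least $u_0^3/(2m)$, while $\omega^2\le2$. Since $U_*\phi=r_*u$, we obtain $\mathbb E\langle G',U_*\rangle\ge c\mathcal D$.

Let $\Delta'=W_+-W-\gamma G$ be the correction made by the projection. If $\Delta'\neq0$, the point $W_++U_*-c_*\Delta'/|\Delta'|$ lies in $\mathcal C$. The variational inequality for the projection then gives $\langle\Delta',U_*\rangle\ge c_*|\Delta'|$. Also $\langle G'',U_*\rangle\ge c_*|G''|$.

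Write $\Delta=\gamma G'+Q$ with $Q=\gamma G''+\Delta'$. We have shown that $0\le\mathcal A_0\le\mathcal A$ and

$$\mathcal D+\mathbb E|Q|\le C\mathcal A.\tag{12}$$

**Part (c).** Since $|\bar\xi|\le4\omega/m$, the Cauchy–Schwarz inequality gives

$$|\mathbb EG'|\le C\mathcal D^{1/2}h^{1/4}\le C(h+\mathcal Dh^{-1/2}).$$

Now use (12) and $h\le1$.

**Part (d).** With $z=Z\phi(x)$, we have $\langle\xi,z\rangle=2\big((I-qq^T)z\big)_y/f_y$. The operator norm of $qq^T-uu^T$ is at most $\omega$. Hence

$$\mathbb E\big[\langle G',Z\rangle^2\mid x\big]\ge\frac{4u_0^2}{r^2}\,|(I-qq^T)z|^2\ge\frac{4u_0^2}{r^2}\Big(\tfrac12|P_xZ|^2-\omega^2\Big).$$

If $\omega\le u_0/2$, then $m\le r\le2m/u_0$, so the left side is at least $m^{-2}(c|P_xZ|^2-C\omega^2)$. If $\omega>u_0/2$, the same bound holds because it is negative for large $C$. Integrate and use $m^{-2}\le m^{-1}$.

Finally, $\langle Z,\Delta\rangle^2\ge\frac12\gamma^2\langle Z,G'\rangle^2-|Q|^2$, and $|Q|$ is bounded. Apply (12). □

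### 4.2 Noise Forces Growth

The quantity $h$ measures the gradient noise, and $\mathcal A$ measures the progress along $U_*$. The next lemma shows that the noise produces progress of order $h^{3/2}$ on average, however small the evidence is. The argument uses a perturbed Lyapunov function, a standard device (Kushner and Yin 2003).

**Lemma 7** (Bounded Corrector) *There is a bounded function $\Phi$ on $\mathcal C$ such that*

$$\mathbb E\Phi(W_+)-\Phi(W)\ge c\,h(W)^{3/2}-C\mathcal A(W).$$

*Proof* Call $W\in\mathcal C$ *quiet* if $\mathcal A\le\delta h^{3/2}$. The small number $\delta\in(0,1]$ is fixed in Step 3, and until then the constants do not depend on it. Let $\{W^j\}$ be a maximal set of quiet points with mutual distances at least $1$. A subscript $j$ on $r,m,\omega,h$ means evaluation at $W^j$.

Call $j$ *near* $W\in\mathcal C$ if $|W-W^j|\le2L+2$. By a volume bound, at most $C$ indices are near a given $W$. Since $f_k\ge1$ on $\mathcal C$, the values of $r$, $m$ and $h$ at $W$ and at a near point $W^j$ agree up to constant factors.

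**Step 1. A direction with large noise and small displacement.** Let

$$\mathcal X_j=\{x: m_j(x)^{-2}\ge h_j/2,\ \ \omega_j(x)\le u_0/2\}.$$

The inputs violating the first condition contribute at most $h_j/2$ to $\int m_j^{-2}\,d\pi$. Those violating the second contribute at most $4u_0^{-2}\mathcal D(W^j)\le C\delta h_j$. For small $\delta$, it follows that $\int_{\mathcal X_j}m_j^{-2}\,d\pi\ge h_j/4$.

The quadratic form $Z\mapsto\int_{\mathcal X_j}m_j^{-2}|P_xZ|^2\,d\pi$ on $\mathbb R^{K\times d}$ thus has trace at least $(K-1)h_j/4$. Its largest eigenvalue $\mu_j$ is at least $ch_j$. Let $Z_j$ be a corresponding unit eigenvector.

Suppose $j$ is near $W$. On $\mathcal X_j$ we have $r\le Cm_j$ and $m\le Ch^{-1/2}$. Therefore

$$\mu_j\langle Z_j,W\rangle^2\le\int_{\mathcal X_j}m_j^{-2}r^2\omega^2\,d\pi\le C\int_{\mathcal X_j}\omega^2\,d\pi\le Ch^{-1/2}\mathcal D(W).$$

By Lemma 6(b),

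$$\langle Z_j,W\rangle^2\le C\,\mathcal A(W)\,h(W)^{-3/2}.\tag{13}$$

**Step 2. Construction.** Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on the ball of radius $L+1$ and vanishes outside the ball of radius $L+2$. Put

$$F_j(W)=\chi(W-W^j)\,\langle Z_j,W\rangle,\qquad \Phi=\sum_jh_j^{1/2}F_j^2.$$

By (13) at $W^j$, the functions $F_j$ and their first two derivatives are uniformly bounded. In particular, $\Phi$ is bounded.

Let $\Delta F_j=F_j(W_+)-F_j(W)$. It vanishes unless $j$ is near $W$. Taylor's formula and Lemma 6(a),(c) give $|\mathbb E\Delta F_j|\le C(h+\mathcal Ah^{-1/2})$. Expanding the squares,

$$\mathbb E\Phi(W_+)-\Phi(W)\ge\sum_{j\text{ near }W}\Big[h_j^{1/2}\,\mathbb E(\Delta F_j)^2-C|F_j(W)|\,(h^{3/2}+\mathcal A)\Big].\tag{14}$$

**Step 3. The two cases.** Suppose $W$ is quiet. By (13), $|F_j(W)|\le C\sqrt\delta$ for all $j$. By maximality, some $W^j$ is within distance $1$ of $W$. For this index $\Delta F_j=\langle Z_j,\Delta\rangle$, and Lemma 6(d) gives

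$$\mathbb E(\Delta F_j)^2\ge c\mu_j-C\mathcal A\ge(c-C\delta)h.$$

So (14) is at least $(c-C\sqrt\delta)h^{3/2}$. Fix $\delta$ so that this coefficient is positive.

If $W$ is not quiet, then $h^{3/2}<\mathcal A/\delta$. The right side of (14) is at least $-C(h^{3/2}+\mathcal A)$, which is at least $h^{3/2}-C'\mathcal A$ for a constant $C'$. □

**Proposition 8** (Moment Bounds) *For $T\ge1$,*

$$a_T:=\sum_{t<T}\mathbb E\big[\mathcal A(W_t)+h(W_t)^{3/2}\big]\le CT^{1/4},\qquad \mathbb E|W_T|^2\le CT^{1/2}.$$

*Proof* By definition, $\sum_{t<T}\mathbb E\mathcal A(W_t)=\mathbb E\langle W_T-W_0,U_*\rangle$. Summing Lemma 7 then gives $a_T\le C(1+\mathbb E|W_T|)$.

Next apply Lemma 6(e) with $\rho=1/c_*$, together with Lemma 6(a),(b) and Hölder's inequality:

$$\mathbb E|W_T|^2\le C+C\sum_{t<T}\mathbb Eh(W_t)\le C+CT^{1/3}a_T^{2/3}.$$

Hence $a_T\le C(1+T^{1/6}a_T^{1/3})$. Since $a_T$ is finite, both bounds follow. □

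### 4.3 Proof of the Main Theorem

*Proof of Theorem 2* Put

$$w_t=t^{-1/4}W_t,\qquad s(t)=t-\lfloor t^{5/8}\rfloor,\qquad M_t=t^{3/4}\,\mathbb E\big[\mathcal A(W_t)+h(W_t)^{3/2}\big].$$

By Proposition 8, $(w_t)$ is bounded in $L^2$.

**Step 1. A recursion for the error.** Let $\mathcal E_t=\mathbb E|W_t-t^{1/4}U_*|^2$. For large $t$, apply Lemma 6(e) with $\rho=(t+1)^{1/4}$. Since $(t+1)^{1/4}-t^{1/4}=\frac14t^{-3/4}+O(t^{-7/4})$, we obtain

$$\mathcal E_{t+1}\le\mathcal E_t+t^{-1/2}\Lambda_t+O(t^{-3/2}),\tag{15}$$

where

$$\Lambda_t=\mathbb E\Big[t^{1/2}\mathcal B(W_t)-2t^{3/4}\mathcal A_0(W_t)-\tfrac12\langle w_t-U_*,U_*\rangle\Big].$$

By Lemma 6(a),(b), $\Lambda_t\le C(1+M_t^{2/3})$.

In Steps 2 and 3 we prove that $\limsup\Lambda_t\le0$ along every sequence $t\to\infty$ on which $M_t+M_{s(t)}$ is bounded. Write $s=s(t)$. Pass to a subsequence along which $\Lambda_t$ tends to its upper limit and $w_s\Rightarrow w$.

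**Step 2. The limit is a regular solution.** The function $h$ extends to a lower semicontinuous function on the closed cone $\{f\ge0\}$, with values in $(0,\infty]$. Since $\mathbb Eh(w_s)^{3/2}\le M_s$, we have $h(w)<\infty$ almost surely. Moreover,

$$\int|P_xw_s|^2\,d\pi\le|w_s|^3\,\mathcal D(w_s),\qquad \mathbb E\mathcal D(w_s)\le CM_s\,s^{-1/2}\to0.$$

By continuity and full support, $P_xw=0$ for all $x$. Thus $w\in\mathcal T$, $r_w\ge0$, and $\int r_w^{-2}\,d\pi\le h(w)<\infty$. By (A2), $w\in\mathcal M$ almost surely.

Now apply Theorem 3 from time $s$, with $\rho=s^{1/4}$ and $n=t-s\sim\rho^{5/2}$. Near a large multiple of a point of $\mathcal M$ the projection is inactive, and the gradient of $\ell_1-\ell_0$ is $O(\rho^{-3})$. To handle the random start, use Skorokhod's representation and the Markov property. With Remark 2, this gives

$$(w_t,\Pi W_t)\Rightarrow(w,V),\qquad V\sim\mathcal N(0,\tfrac\gamma2\Pi)\text{ independent of }w.\tag{16}$$

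**Step 3. The limiting drift is nonpositive.** Consider deterministic matrices with $W/\rho\to w\in\mathcal M$ and $\Pi W\to V$, where $\rho\to\infty$. Since $P_xW=P_x\Pi W$, we have, uniformly in $x$,

$$r/\rho\to r_w,\qquad r\,(q-u)\to P_xV .$$

Averaging over the label gives

$$\rho^2\,\mathbb E\big[|G|^2\mid x\big]\to\frac{4(K-1)}{r_w^2},\qquad \rho^2\,\mathbb E\big[2(\nu(\alpha_y)-\nu(S))\mid x\big]\to\frac{K-1}{r_w^2}.$$

Together with the identity in (11), this yields

$$\rho^2\mathcal B\to2\kappa\int r_w^{-2}\,d\pi,\qquad \rho^3\mathcal A_0\to\gamma\int\frac{r_*}{r_w^3}\Big(4|P_xV|^2+\iota(K-1)\Big)\,d\pi .$$

By (16) and the extended continuous mapping theorem, these limits hold in distribution along our sequence, with $\rho=t^{1/4}$. Since $P_x\Pi=P_x$ and $|\phi|=1$, we have $\mathbb E|P_xV|^2=\frac\gamma2(K-1)$. So the second limit has conditional mean $\kappa\int r_*r_w^{-3}\,d\pi$ given $w$.

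The variables $t^{1/2}\mathcal B(W_t)$ are uniformly integrable because $M_t$ is bounded. The variables $w_t$ are uniformly integrable because they are bounded in $L^2$. Apply Fatou's lemma to $\mathcal A_0\ge0$, and (5) to $w-U_*\in\mathcal T$. We get

$$\limsup\Lambda_t\le2\kappa\,\mathbb E\int\Big[r_w^{-2}-r_*r_w^{-3}-r_*^{-3}(r_w-r_*)\Big]d\pi=2\kappa\,\mathbb E\int(r_w-r_*)(r_w^{-3}-r_*^{-3})\,d\pi\le0 .$$

**Step 4. Summation.** Let $\bar M_t=M_t+M_{s(t)}$. The map $s$ is at most two-to-one for large $t$, so Proposition 8 gives

$$\sum_{t\le T}t^{-1/2}\bar M_t\le CT^{1/2}.$$

Fix $R\ge1$. At times with $\bar M_t>R$, we have $\Lambda_t\le CR^{-1/3}\bar M_t$. These times contribute at most $CR^{-1/3}T^{1/2}$ to the sum of (15). By Steps 2 and 3, the remaining times contribute at most $o(T^{1/2})$. Letting $R\to\infty$ gives $\mathcal E_T=o(T^{1/2})$.

This is the first assertion of (i). The second follows from $\big||w_N\phi(x)|-r_*(x)\big|\le|w_N-U_*|$.

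**Step 5. Calibration.** By (i), $w_{s(N)}\to U_*$ in probability. Apply Corollary 4 from time $s(N)$ with $\lambda=0$, treating the random start as in Step 2. This proves (ii). □

## 5 Evidence Accumulation and Comparative Statics

Evidence of order $\sqrt N$ corresponds to a prediction error of order $N^{-1/4}$. A single rescaling brings the error close to the parametric order $N^{-1/2}$.

**Theorem 9** (Near-Linear Calibrated Evidence) *Assume (A1) and (A2), and let $\gamma=1/2$. Let $\sqrt N\le\sigma_N=o(N/\ln N)$, and choose integers $n_N$ with*

$$\sigma_N\ln\sigma_N\ll n_N\ll\min(N,\sigma_N^{3/2}).$$

*Run Algorithm 1 for $N-n_N$ steps, multiply the weights by $(\sigma_N/\sqrt N)^{1/2}$, and run $n_N$ further steps. Then $S_N(x)/\sigma_N\to r_*(x)^2$ in probability, uniformly in $x$, and the output is calibrated at every $x$.*

*Proof* The multiplier is at least $1$, so the rescaled weights lie in $\mathcal C$. By Theorem 2(i), the rescaled weights divided by $\rho=\sqrt{\sigma_N}$ converge to $U_*$ in probability. Since $\rho^2\ln\rho\ll n_N\ll\rho^3$, Theorem 3 and Corollary 4 apply to the remaining steps. □

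The choice $\sigma_N=N/\ln^2N$ gives a calibrated output with error of order $\ln N/\sqrt N$.

The profile $r_*^2$ has a direct interpretation. By homogeneity, $N^{1/4}U_*$ minimizes

$$|W|^2+4\kappa\int S(x;W)^{-1}\,N\pi(dx)$$

over $\mathcal M$. Up to a constant factor, the second term is the expected total vacuity of the training set.

**Proposition 10** (Dependence on the Input Distribution) *Assume (A1) and (A2).*

*(i) Let $B_x$ be the orthogonal projection of $u(x)\phi(x)^T$ onto $\mathcal T$. Then*

$$r_*(x)=4\kappa\int\langle B_x,B_{x'}\rangle\,r_*(x')^{-3}\,\pi(dx').$$

*(ii) Adding a point mass at $x$ to the measure in (4) cannot decrease $r_*(x)$.*

*(iii) For finite $\mathcal X$, orthonormal features and $\gamma=1/2$, Algorithm 1 satisfies*

$$\frac{S_N(x)}{\sqrt{2(1+\iota)(K-1)\,N\pi(x)}}\to1\quad\text{in probability.}$$

*Proof* For (i), take $U=B_x$ in (5).

For (ii), let $U'$ minimize $\Psi(U)+b\,r_U(x)^{-2}$ with $b>0$. Then

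$$\Psi(U')+b\,r_{U'}(x)^{-2}\le\Psi(U_*)+b\,r_*(x)^{-2}\le\Psi(U')+b\,r_*(x)^{-2},$$

so $r_{U'}(x)\ge r_*(x)$.

For (iii), problem (4) separates into the terms $r(x)^2+4\kappa\pi(x)r(x)^{-2}$. Hence $r_*(x)^2=2\sqrt{\kappa\pi(x)}$, and Theorem 2(i) applies. □

*Remark 3 (Inputs Outside the Training Support)* Suppose $\dim\mathcal T=1$. Let $\phi_\circ$ be any unit feature vector for which $U_*\phi_\circ$ has positive entries. Put $u_\circ=U_*\phi_\circ/|U_*\phi_\circ|$, and let $\eta_\circ$ be its entrywise square. The map $Z\mapsto(I-u_\circ u_\circ^T)Z\phi_\circ$ vanishes on $\mathcal T$, and $\Pi W_N\Rightarrow\mathcal N(0,\frac\gamma2\Pi)$ by Theorems 2(i) and 3. So at $\phi_\circ$ the vector $r(q-u_\circ)$ has limit law $\mathcal N(0,\frac\gamma2(I-u_\circ u_\circ^T))$. Multiplying entrywise by $q+u_\circ$ gives Theorem 2(ii) with $\eta_\circ$ in place of $\eta(x)$. Calibration thus extends to such inputs whenever the model is still correct there.

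## 6 Discussion and Conclusion

### Summary of Contributions

For a well-specified squared linear head satisfying the barrier condition, one pass of unpenalized projected SGD selects a definite level of evidence at every input. This level grows with the sample size and solves a convex problem. At step size $1/2$, it is the level at which the Dirichlet distribution describes the error of the prediction.

### Broader Implications for Evidential Deep Learning

The results are consistent with the Evidence Ceiling and with the negative results on loss minimization, which concern optima. They show that those results do not rule out calibrated evidential learning. They also show that the activation and the step size are part of the statistical method. Near a solution of large norm, a linear activation eventually overcovers and a cubic one undercovers, at any step size, although all three are trained on the same loss $\ell_0$.

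### Limitations

- The guarantees are asymptotic and pointwise, and they require a well-specified model and fresh examples. Some model assumption is unavoidable, since distribution-free intervals for $\eta(x)$ cannot in general shrink when the inputs are continuous (Barber 2020).
- The global theorem covers the linear head with projection onto $\mathcal C$ and no KL penalty. The statements on hidden layers, other activations and positive $\lambda$ are local.
- The Dirichlet distribution describes the error of this particular learner. Even in Theorem 9, that error exceeds the parametric order by an unbounded factor.
- For an identifiable head, the model fixes the shape of the evidence profile, and $\pi$ affects only its level.
- We report no experiments.

### Future Work

Three questions remain open: (1) global convergence for balanced networks with a trained hidden layer; (2) nonasymptotic coverage bounds with explicit dependence on the feature dimension; and (3) the behavior of the evidence under repeated passes over a fixed training set.
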